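# Minimizing Latency When the Data Cannot Be Copied: Quantum Secret Sharing from Unequal Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Master encodes confidential data for $n$ untrusted workers, who return their sub-results in a fixed order at unknown speeds. Bitar, Parag and El Rouayheb studied the Master's waiting time in this model. We ask how small it can be when the data is a quantum state, so that redundancy is limited by no-cloning. Known quantum Staircase codes guarantee recovery from equally long prefixes of the shares. We construct quantum codes with shares of minimum size that recover $K$ qudits as soon as the workers other than the $z$ fastest have returned $K$ qudits in total, where $z$ is the collusion threshold. No code that is private against $z$ workers can recover from less. More generally, consider a symmetric family of delivery patterns in which every started round is completed by at least half of the workers. We prove that one code serves the whole family if and only if the privacy bound and a pairwise no-cloning bound hold, and that this fails without the restriction on rounds. We also show that not knowing the multiset of speeds costs a factor of exactly $n/(\lfloor n/2\rfloor+1)$ in the worst case, and we find the minimum mean waiting time under shifted exponential delays as $n\to\infty$. Throughout, recovery and privacy are exact, the workers do not communicate, and the constructions use qudits of sufficiently large dimension.

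## I. Introduction

In the secure computing model of [1], a Master splits its data into $n$ shares such that any $k$ of them determine the data and any $z$ reveal nothing. Each share is a list of sub-shares. A worker processes its list in order and returns each result when it is ready. At any moment, the Master therefore holds a prefix of every list, with longer prefixes from faster workers.

Staircase codes [2] let the Master stop once $d\ge k$ workers have each returned a fraction $1/(d-z)$ of the data size. The information theoretic bound is less demanding: the prefixes other than the $z$ longest must add up to the data size [3]. For classical data, this bound can be approached by drawing fresh keys in every round and applying an erasure code across the rounds [4].

We ask whether the same waiting time is possible for quantum data. Here, tolerance of stragglers and privacy are coupled. Whenever the Master can recover the state, everything that it has not received must be independent of the state [5]. This concerns the unfinished parts of all $n$ shares taken together. In particular, tolerating $n-k$ stragglers forces privacy against $n-k$ workers.

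The classical solution does not carry over. A separately encoded round can protect only $k-z$ qudits. With shares of minimum size, the rounds together then hold exactly as many qudits as the data, and there is no room for an erasure code across them.

**Example 1 (Equal prefixes).** Let $(n,k,z)=(3,2,1)$. The quantum Staircase code of Senthoor and Sarvepalli [6] recovers the state from two full shares, or from the first half of all three. Suppose that two workers need one second for a full share and the third needs two seconds. Both options take one second.

**Example 2 (A sliding window).** In the same system, let the data be three qudits with basis states $|g_1,g_2,g_3\rangle$. Introduce keys $g_4,g_5,g_6$ in uniform superposition. In each of three rounds, every worker gets one suitably chosen linear combination of the following symbols.

| Round | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ | $g_6$ |
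|---|---|---|---|---|---|---|
| 1 | • | • | • | • | | |
| 2 | | | • | • | • | |
| 3 | | | | | • | • |

After $2/3$ of a second, the workers have returned $2$, $2$ and $1$ qudits. These five combinations determine $g_1,\dots,g_5$. The missing qudit of round 2 is masked by $g_4$, and round 3 involves only $g_5,g_6$. So the undelivered qudits reveal nothing, and the Master can recover the state coherently. The same code decodes from any two full shares.

### A. Contributions

1. *Optimal codes for all quantum $(n,k,z)$ systems.* For all $n-k\le z<k\le n$, and any number of sub-shares, we construct a code with shares of minimum size that decodes whenever the classical bound allows it (Theorem 1).
2. *A criterion for other decoding requirements.* We characterize the achievable symmetric families of prefixes in which each started round is completed by at least half of the workers (Theorem 2). The criterion fails without this restriction (Proposition 3).
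3. *Waiting time.* With no requirement on privacy or share size, we determine the exact price of not knowing the multiset of speeds (Theorem 4), and the asymptotically minimum mean waiting time under shifted exponential delays (Theorem 5).

### B. Related work

The delay model is that of [1]. Classical secret sharing with minimum download for every $d$ was developed in [2], [3], and inequality (2) below appears for classical shares in the converse proof of [3]. The PRAC scheme [4] exploits unequal progress, up to the overhead of a fountain code. Without privacy, universally decodable matrices recover classical data from arbitrary prefixes of sufficient total length [7].

Quantum threshold schemes are due to Cleve, Gottesman and Lo [5], and quantum ramp schemes to Ogawa et al. [8]. The closest work to ours is that of Senthoor and Sarvepalli [6], [9]. Their universal threshold schemes have $z=k-1$ and attain the optimal equal download from any $d\ge k$ parties. Theorem 1 contains that guarantee and extends it to all unequal downloads, at the cost of a larger field.

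Every access structure consistent with no-cloning can be realized if shares may be large [10], [11]. We use the same passage from linear codes to quantum codes as [11], but each of our sub-shares must be a single qudit. Sun and Jafar [12] study quantum storage with prescribed node sizes and decoding sets. The intersection bound (3) is known from that setting, as is the fact that it need not be tight for general decoding sets.

Our generator matrices resemble the superregular matrices used for convolutional codes [13]. Proving nonsingularity through a unique leading term is a known device [14]. The width of our windows was suggested by the minimum-cut formula for random tensor networks [15], although the proofs do not use it.

### C. Organization

Section II gives the model and Section III the results. Section IV constructs the codes. Section V proves Theorems 1 and 2, and Section VI proves Theorems 4 and 5. Section VII concludes. The Appendix proves Proposition 3.

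## II. System Model

### A. General scheme

A qudit has dimension $q$. A *code* is a quantum channel that maps $K\ge1$ data qudits to $nL$ qudits $Q_{i,t}$, with $1\le i\le n$ and $1\le t\le L$. Worker $i$ holds the sub-shares $Q_{i,1},\dots,Q_{i,L}$. The qudits with second index $t$ form *round* $t$.

A set of qudits is *authorized* if some channel recovers every input state exactly from it. Supersets of authorized sets are authorized. A code is *$z$-private* if the joint state of the full shares of any $z$ workers does not depend on the input. In an *$(n,k,z)$ system*, the code is $z$-private and any $k$ full shares are authorized.

### B. Workers model

Workers return their qudits in increasing order of $t$. They do not communicate with each other and receive no feedback other than a request to stop.

A *profile* $\mathbf p=(p_1,\dots,p_n)$ records how many qudits each worker has returned. We identify it with the set $\{Q_{i,t}:t\le p_i\}$ and write $p_{[1]}\ge\dots\ge p_{[n]}$ for its sorted entries. Let
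$$m_t=|\{i:p_i\ge t\}|,\qquad M_t=m_1+\dots+m_t,\qquad M_0=0 .$$
Thus $m_t$ counts the qudits received from round $t$, and it is nonincreasing in $t$.

### C. Computations model

The data may be stored, or it may be the output of a linear computation as in [1]. In the latter case, the Master has a superposition of matrices $A$ with $K$ rows over $\mathbb F_q$ and wants a register holding $A\mathbf x$. Section IV-C shows that, with our codes, workers can compute the sub-shares of this register one at a time. Hence it suffices to study recovery from a profile.

### D. Delay model

Worker $i$ has speed $v_i>0$, meaning that it would need time $1/v_i$ to return $K$ qudits. At time $\theta$ the profile is
$$p_i(\theta)=\min\{L,\lfloor K\theta v_i\rfloor\}.$$
The waiting time $T(\mathbf v)$ is the first time at which this profile is authorized. In the *shifted exponential model* of [1], the variables $1/v_i-c$ are independent and exponential with rate $\lambda$.

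With speeds sorted as $v_{[1]}\ge\dots\ge v_{[n]}$, decoding from equal prefixes gives the waiting time analyzed in [1],
$$T_{\rm SC}=\min_{k\le d\le n}\frac1{(d-z)\,v_{[d]}}. \tag{1}$$

## III. Our Results

Two conditions appear throughout. The first concerns a single profile:
$$\sum_{i>z}p_{[i]}\ge K. \tag{2}$$
The second concerns two profiles:
$$\sum_{i=1}^n\min\{p_i,p_i'\}\ge K. \tag{3}$$
They are forced by privacy and by no-cloning, respectively (Lemma 8). The same lemma shows that every $(n,k,z)$ system is also $(n-k)$-private and has $L\ge K/(k-z)$. So the hypotheses of the next theorem cover all systems with shares of that minimum size.

**Theorem 1 (Latency-optimal quantum codes).** *Let $n-k\le z<k\le n$, $L\ge1$ and $K=(k-z)L$.*

*(a) There is a number $q_0$, with $\log q_0=O(n\log(2nL))$, such that for every prime power $q>q_0$ some $z$-private code with $L$ sub-shares per worker authorizes every profile in $\{0,\dots,L\}^n$ that satisfies (2).*

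*(b) In every $z$-private code, every authorized profile satisfies (2).*

*(c) Let $z=n-k$. Consider any code, with shares of any length and no privacy requirement, in which the first $L$ sub-shares of any $k$ workers are authorized. Then every authorized profile satisfies (2) after its entries are capped at $L$.*

Thus, for the given $K$, one code minimizes the waiting time for every speed vector simultaneously. This holds among $z$-private codes with $L$ sub-shares, and also among the codes in (c). As $L\to\infty$, its waiting time tends to the least $\theta$ with
$$\sum_{i>z}\min\Big\{\theta v_{[i]},\frac1{k-z}\Big\}\ge1 .$$

The gain over (1) is unbounded. Let $n=2k-1$ and $z=k-1$. Give $k-1$ workers speed $1$, and the others speeds $1,\frac12,\dots,\frac1k$. Then $T_{\rm SC}=1$, whereas the optimal waiting time tends to $1/H_k$, with $H_k$ the $k$th harmonic number.

Because (3) couples different profiles, a quantum code that is faster on some of them may have to be slower on others. The next theorem describes the possible compromises. Call $\mathbf p$ a *majority profile* if at least $n/2$ workers attain its largest entry. Equivalently, each $m_t$ is either zero or at least $n/2$.

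**Theorem 2 (Symmetric families of majority profiles).** *Let $0\le z<n$. Let $\mathcal D$ be a finite nonempty set of majority profiles, closed under permutations of the workers. For every sufficiently large prime power $q$, the following are equivalent.*

1. *Some $z$-private code for $K$ qudits authorizes every profile in $\mathcal D$.*
2. *Every profile in $\mathcal D$ satisfies (2), and every pair of profiles in $\mathcal D$ satisfies (3).*

Theorem 1 is not a special case of this result, since for small $z$ it also uses rounds completed by a minority. Nevertheless, the majority hypothesis cannot be dropped.

**Proposition 3.** *Let $n=K=6$ and $z=0$. The permutations of $(2,2,1,1,1,1)$ and $(2,2,2,2,2,0)$ satisfy (2) and (3), but for no $q$ does a code authorize all of them.*

We now drop all requirements on privacy and share size, and ask only for a short waiting time. Define
$$T^*(\mathbf v)=\Big(\sum_{i=1}^n\min\{v_{[i]},v_{[n+1-i]}\}\Big)^{-1}.$$
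Part (a) below shows that $T^*$ is the best guarantee for a Master who knows the multiset of speeds, but not which worker has which speed.

**Theorem 4 (The price of unknown speeds).**

*(a) For every code and every $\mathbf v$, the average waiting time over the $n!$ permutations of $\mathbf v$ is at least $T^*(\mathbf v)$. For every $\mathbf v$ and $\varepsilon>0$, some code has waiting time at most $(1+\varepsilon)T^*(\mathbf v)$ on all these permutations.*

*(b) Let $k=\lfloor n/2\rfloor+1$. With the infimum taken over all codes on $n$ workers, for all $K$, $L$ and $q$,*
$$\inf_{\rm codes}\ \sup_{\mathbf v}\ \frac{T(\mathbf v)}{T^*(\mathbf v)}=\frac nk<2 .$$
*The $(n,k,n-k)$ code of Theorem 1 has ratio at most $(1+n/K)\,n/k$.*

**Theorem 5 (Minimum mean waiting time).** *Consider the shifted exponential model with fixed $\lambda,c>0$. Let*
$$u=\frac{\lambda}{\lambda c+\ln2},\qquad \mu=2\lambda e^{\lambda c}\int_{\lambda c+\ln 2}^{\infty}\frac{e^{-y}}{y}\,dy .$$
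*Then, with the infimum as in Theorem 4,*
$$\lim_{n\to\infty}\ n\inf_{\rm codes}\mathbb E[T]=\frac1\mu .$$
*The codes of Theorem 1 attain this limit when $z=n-k$, $k/n\to(1+\mu/u)/2$ and $L\to\infty$.*

For $\lambda=c=1$ the limit is about $2.44$. To compare with (1), note that $z\ge n-k$ gives $d-z\le2d-n$. By convergence of sample quantiles, no choice of $k$ brings $n\,\mathbb E[T_{\rm SC}]$ asymptotically below
$$\min_{1/2<\delta<1}\frac{c-\lambda^{-1}\ln(1-\delta)}{2\delta-1},$$
which is about $4.1$ for the same parameters. The saving is about $40\%$.

## IV. Sliding-Window Codes

### A. Encoding

A *key schedule* is a sequence of integers $r_0=0,r_1,\dots,r_L$ such that
$$0\le r_t-r_{t-1}\le n,\qquad 2r_t\ge nt-K\qquad(1\le t\le L). \tag{4}$$
Put $a_t=nt-r_t$. By (4), the sequence $a_t$ is nondecreasing, $a_0=0$, and $a_t\le K+r_t$.

The code uses symbols $g_1,\dots,g_{K+r_L}\in\mathbb F_q$. The first $K$ form the data $s$, and the others are keys. By round $t$, we have introduced $r_t$ keys. After round $t$, the first $a_t$ symbols are never used again.

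Fix $\alpha\in\mathbb F_q$, to be chosen below. Give the qudit $Q_{i,t}$ the position $\pi(i,t)=n(t-1)+i$, and set
$$y_{i,t}=\sum_{a_{t-1}<j\le K+r_t}\alpha^{\,j\,\pi(i,t)}\,g_j . \tag{5}$$
We call the range of $j$ the *window* of round $t$. Write (5) as $y=gG$, with the columns of $G$ ordered by position.

For fixed $s$, the words $y$ obtained from all choices of keys form a coset $C_s$ of the subspace $C_0$. The encoding is
$$|s\rangle\ \longmapsto\ |\bar s\rangle=|C_0|^{-1/2}\sum_{y\in C_s}|y\rangle . \tag{6}$$

**Lemma 6.** *Regard $\alpha$ as an indeterminate. If all diagonal entries of a square submatrix of $G$ lie in their windows, then its determinant is a monic polynomial of degree at most $D=nL(K+r_L)^2$.*

*Proof.* Let the rows be $j_1<\dots<j_h$ and the positions $\pi_1<\dots<\pi_h$. A permutation $\sigma$ contributes either zero or $\pm\alpha^{\sum_b j_b\pi_{\sigma(b)}}$. The identity contributes a nonzero term. By the rearrangement inequality, its exponent is strictly larger than that of any other permutation. This exponent is at most $D$. ∎

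### B. Decoding

**Lemma 7.** *Fix a key schedule and a prime power $q>2D(L+1)^n$. There is $\alpha\in\mathbb F_q$ with the following property. Whenever a profile satisfies, for some $1\le\tau\le L$,*
$$M_\tau\ge K+r_\tau\qquad\text{and}\qquad M_t\ge a_t\ \text{ for all }t\le\tau, \tag{7}$$
*the map (6) is an isometry and the profile is authorized.*

The first condition in (7) says that there are as many equations as unknowns. The second says that, up to round $\tau$, the missing qudits never outnumber the keys.

*Proof.* Fix a profile satisfying (7). We may take $\tau$ to be the first round with $M_\tau\ge K+r_\tau$. Discard all qudits from later rounds. Since $M_{\tau-1}<K+r_{\tau-1}\le K+r_\tau$, we can also discard qudits of round $\tau$ until $M_\tau=K+r_\tau$.

Call the remaining set $P$, and let $M_t$ now refer to $P$. Using $a_\tau\le K+r_\tau$, we have
$$a_t\le M_t\le K+r_t\qquad(0\le t\le\tau). \tag{8}$$
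The number $\bar M_t=nt-M_t$ of missing qudits in the first $t$ rounds then satisfies
$$a_t\le K+\bar M_t\le K+r_t\qquad(0\le t\le\tau), \tag{9}$$
and $K+\bar M_\tau=a_\tau$. We consider two square submatrices of $G$.

*The received qudits.* Let $G'$ have rows $1,\dots,K+r_\tau$ and the columns in $P$. If its $j$th column belongs to round $t$, then $M_{t-1}<j\le M_t$. By (8), row $j$ is in the window of round $t$.

*The missing qudits.* Let $G''$ have rows $K+1,\dots,a_\tau$ and the $\bar M_\tau$ columns of the first $\tau$ rounds that are not in $P$. It may be empty. If its $j$th column belongs to round $t$, then $\bar M_{t-1}<j\le\bar M_t$. By (9), row $K+j$ is in the window of round $t$.

By Lemma 6, both determinants are nonzero polynomials of degree at most $D$. There are at most $(L+1)^n$ profiles, so some $\alpha\in\mathbb F_q$ makes all these matrices invertible at once. This has two consequences.

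(i) The coordinates of $y$ in $P$ determine $s$. Indeed, they involve only $g_1,\dots,g_{K+r_\tau}$, and $G'$ is invertible.

(ii) Every coset $C_s$ contains a word $w_s$ that vanishes outside $P$. To find it, set $g_j=0$ for all $j>a_\tau$. These symbols are keys, because $a_\tau\ge K$. All rounds after $\tau$ now vanish. Since $G''$ is invertible, the keys $g_{K+1},\dots,g_{a_\tau}$ can be chosen so that the remaining coordinates outside $P$ vanish too.

By (i), the cosets are distinct, so (6) is an isometry. Also by (i), $\operatorname{Tr}_P|\bar s\rangle\langle\bar s'|=0$ for $s\ne s'$. By (ii), $|\bar s\rangle$ is obtained from $|\bar0\rangle$ by the shift $|y\rangle\mapsto|y+w_s\rangle$, which is a unitary acting only on $P$. Hence
$$\operatorname{Tr}_P|\bar s\rangle\langle\bar s'|=\delta_{s,s'}\,\omega$$
for a fixed state $\omega$. This is the Knill–Laflamme condition [16] for exact correction of the erasure of all qudits outside $P$. So $P$ is authorized, and so is the original profile. ∎

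For a fully explicit code, one can take any $\alpha$ whose degree over the prime field exceeds $D$. Such an element is not a root of any of the determinants.

### C. Computing on the shares

Encode each column of $A$ separately by (6). Each sub-share is now a row of qudits. Let $B$ be an invertible matrix whose first column is $\mathbf x\ne0$. A worker processes a sub-share by applying $|y\rangle\mapsto|yB\rangle$ and returning the first qudit.

Right multiplication by $B$ permutes the possible key matrices. Processing all sub-shares therefore turns the encoding of $|A\rangle$ into that of $|AB\rangle$, whose first register holds $A\mathbf x$. Whether the undelivered sub-shares have been processed does not affect the state that the Master receives. Hence any authorized profile yields that register.

## V. Authorized Profiles

### A. Necessary conditions

Let $R$ be a reference system maximally entangled with the input, and measure von Neumann entropy $S$ in qudits. Then $S(R)=K$. An authorized set $P$ has $I(R:P)=2K$. The state of a set $Z$ is independent of the input exactly when $I(R:Z)=0$.

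We use strong subadditivity and two standard inequalities [17]. If $X$ consists of $|X|$ qudits, then $|S(X|Y)|\le|X|$. If $X$ and $Y$ are disjoint, then $I(R:X)+I(R:Y)\le2S(R)$. The next lemma is the usual argument behind the quantum Singleton bound; compare [9], [12].

**Lemma 8.** *Let $P$ be authorized in an arbitrary code.*

*(a) Every set $Z$ disjoint from $P$ has $I(R:Z)=0$.*

*(b) If $I(R:Z)=0$ and $X=P\setminus Z$, then $|X|\ge K$. If $|X|=K$, then $S(X|Z)=K$ and $S(X|RZ)=-K$.*

*(c) Any two authorized profiles satisfy (3). In a $z$-private code, every authorized profile satisfies (2).*

*Proof.* Part (a) follows from $2K+I(R:Z)\le2K$. For (b), we have
$$2K\le I(R:XZ)=I(R:X|Z)=S(X|Z)-S(X|RZ),$$
and each of the last two entropies has absolute value at most $|X|$. For (3), apply (b) with $Z$ the complement of the second profile. For (2), let $Z$ consist of the full shares of the $z$ workers with the longest prefixes. ∎

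### B. Proof of Theorem 1

First let $n=k+z$. Take $r_t=zt$, so that $a_t=kt$. This is a key schedule because $(k-z)t\le K$ for $t\le L$.

Let $\mathbf p$ satisfy (2), and put $\tau=p_{[z+1]}$. Then $1\le\tau\le L$ and
$$M_\tau=z\tau+\sum_{i>z}p_{[i]}\ge K+r_\tau .$$
Since $m_t$ is nonincreasing, for $1\le t\le\tau$ we have
$$\frac{M_t}{t}\ge\frac{M_\tau}{\tau}\ge z+\frac KL=k .$$
So (7) holds, and $\mathbf p$ is authorized by Lemma 7. In particular, any $k$ full shares are authorized. By Lemma 8(a), the code is $z$-private.

If $n<k+z$, construct the code for $k+z$ workers and discard the extra shares. This preserves privacy, and appending zeros to a profile does not change (2). Since $k+z<2n$ and $K+r_L=kL$, Lemma 7 gives the stated bound on $q_0$. This proves (a).

Part (b) is in Lemma 8(c). For (c), apply (3) with $\mathbf p'$ equal to $L$ on the $k$ workers with the shortest prefixes in $\mathbf p$, and zero elsewhere. ∎

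### C. Proof of Theorem 2

Necessity is Lemma 8(c). Assume that (2) and (3) hold.

If $z\ge n/2$, use Theorem 1 with $k=z+1$ and $L=K$, and append blank qudits to the shares if needed. Capping the entries of a profile at $K$ preserves (2), so this code authorizes all of $\mathcal D$.

Now let $z<n/2$. Choose $L$ at least as large as $K$ and as every entry occurring in $\mathcal D$. Add to $\mathcal D$ all profiles that equal $L$ on $n-z$ workers and zero elsewhere. These are majority profiles. Two of them share at least $(n-2z)L\ge K$ qudits. By (2), each of them shares at least $K$ qudits with every original profile. So the enlarged family still satisfies (3). By Lemma 8(a), any code that authorizes it is $z$-private.

Take $\mathbf p,\mathbf p'\in\mathcal D$, with largest entries $\tau,\tau'$ and counts $M_t,M'_t$. Let $\sigma=\min\{\tau,\tau'\}$. By symmetry of $\mathcal D$, we may sort the two profiles in opposite orders. They then share exactly $\max\{m_t+m'_t-n,0\}$ qudits in round $t$. By the majority hypothesis, this equals $m_t+m'_t-n$ for $t\le\sigma$. It is zero for $t>\sigma$. Hence (3) gives
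$$M_\sigma+M'_\sigma-n\sigma\ge K. \tag{10}$$

We introduce just enough keys to cover the qudits that any profile misses in the rounds it has started. Define
$$e_t(\mathbf p')=\sum_{b=1}^{\min\{t,\tau'\}}(n-m'_b),\qquad r_t=\max\Big\{\Big\lceil\frac{nt-K}2\Big\rceil,\ \max_{\mathbf p'\in\mathcal D}e_t(\mathbf p')\Big\}.$$
Every sequence inside the maximum has increments between $0$ and $n$, so $r_t$ does too. Also $r_0=0$ and $2r_t\ge nt-K$. Thus $r_t$ is a key schedule.

It remains to check (7) for $\mathbf p\in\mathcal D$ with largest entry $\tau$. For $t\le\tau$ we have $r_t\ge e_t(\mathbf p)=nt-M_t$, that is, $M_t\ge a_t$. For each $\mathbf p'\in\mathcal D$, inequality (10) gives
$$M_\tau-e_\tau(\mathbf p')\ge M_\sigma-(n\sigma-M'_\sigma)\ge K .$$
With $\mathbf p'=\mathbf p$, inequality (10) also gives $M_\tau-K\ge(n\tau-K)/2$, and the left side is an integer. Together these show that $M_\tau\ge K+r_\tau$. Lemma 7 completes the proof. ∎

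## VI. Bounds on the Master's Waiting Time

### A. Proof of Theorem 4

*(a)* Fix a code and an assignment $\mathbf v$ of the speeds. Let $\bar{\mathbf v}$ be the assignment in which the worker of rank $i$ has speed $v_{[n+1-i]}$ in place of $v_{[i]}$. Put
$$f(\theta,\theta')=\sum_{i=1}^n\min\{\theta v_{[i]},\,\theta'v_{[n+1-i]}\}.$$
This function is concave, symmetric in its two arguments, and homogeneous of degree one. If both waiting times are finite, (3) gives
$$1\le f\big(T(\mathbf v),T(\bar{\mathbf v})\big)\le\frac{T(\mathbf v)+T(\bar{\mathbf v})}2\,f(1,1).$$
Since $f(1,1)=1/T^*$, the mean of the two waiting times is at least $T^*$. This also holds if one of them is infinite. Averaging over all assignments proves the lower bound.

For the upper bound, take $K\ge n/\varepsilon$, $\theta=(1+n/K)T^*$ and $p_i=\lfloor K\theta v_i\rfloor$. Then
$$\sum_i\min\{p_{[i]},p_{[n+1-i]}\}\ge K .$$
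Capping all entries at $p_{[\lfloor n/2\rfloor+1]}$ leaves this sum unchanged and produces a majority profile. The sum equals $\sum_t\max\{2m_t-n,0\}$, which is a lower bound on the overlap of any two permutations of the profile. So Theorem 2, with $z=0$, gives a code that authorizes all these permutations.

*(b)* Let $z=n-k$ and $\kappa=k-z\in\{1,2\}$. Write $\Sigma=\sum_{i>k}v_{[i]}$. Then $1/T^*=\kappa v_{[k]}+2\Sigma$. Since $\Sigma\le zv_{[k]}$,
$$\frac{\kappa v_{[k]}+2\Sigma}{\kappa v_{[k]}+\Sigma}\le\frac{\kappa+2z}{\kappa+z}=\frac nk. \tag{11}$$
Use the code of Theorem 1, and let $\theta=(1+n/K)(n/k)T^*$. If $k$ workers have finished by time $\theta$, the Master can decode. Otherwise the cap $L$ is inactive for the workers of rank $k$ and beyond. The workers of ranks $z+1,\dots,k$ have each returned at least $\lfloor K\theta v_{[k]}\rfloor$ qudits. By (11),
$$\sum_{i>z}p_{[i]}(\theta)\ge K\theta(\kappa v_{[k]}+\Sigma)-n\ge K .$$
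So the Master can decode in this case too.

Conversely, suppose that a code has $T\le\rho\,T^*$ for all speeds, with $\rho$ finite. When all speeds equal $1$, we have $T^*=1/n$. So some authorized profile has all entries at most $\rho K/n$.

Now give $k$ workers speed $1$ and the others a small speed $\eta$. Then $T^*\le1$. If $\rho K\eta<1$, the slow workers return nothing before decoding. So some authorized profile is supported on $k$ workers. Applying (3) to these two profiles gives $k\rho K/n\ge K$, that is, $\rho\ge n/k$. ∎

### B. Proof of Theorem 5

A speed $v$ is bounded by $1/c$, has a continuous distribution, and has median $u$. A change of variables gives
$$2\,\mathbb E[v\,\mathbf 1\{v\le u\}]=\mu .$$
In particular, $0<\mu<u$.

*Lower bound.* The speeds are exchangeable, so Theorem 4(a) gives $\mathbb E[T]\ge\mathbb E[T^*]$ for every code. Up to one bounded term, $1/T^*$ is twice the sum of the slower half of the speeds. By the law of large numbers and convergence of the sample median, $nT^*\to1/\mu$ almost surely. Fatou's lemma gives $\liminf n\,\mathbb E[T^*]\ge1/\mu$.

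*Upper bound.* Use the codes in the statement, for which $(k-z)/n\to\mu/u$. Since every $p_i\le L$, condition (2) holds as soon as $\sum_ip_i\ge K+zL=kL$.

Fix $\beta>1/\mu$ and let $\theta=\beta/n$. Then $K\theta/L\to\beta\mu/u$. Since $L\to\infty$, rounding is negligible, and in probability
$$\frac1{nL}\sum_ip_i(\theta)\ \longrightarrow\ \mathbb E\min\Big\{1,\frac{\beta\mu v}u\Big\}.$$
This limit is strictly larger than
$$\mathbb E\min\Big\{1,\frac vu\Big\}=\frac12+\frac{\mu}{2u}=\lim_{n\to\infty}\frac kn .$$
Hence $\Pr\{nT>\beta\}\to0$.

The Master can always decode from the $k$ fastest workers, so
$$nT\le\frac n{k-z}\cdot\frac1{v_{[k]}} .$$
By Rényi's representation [18], $1/v_{[k]}-c$ is distributed as a sum of independent exponential variables with rates $\lambda n,\lambda(n-1),\dots,\lambda(n-k+1)$. As $k/n$ stays away from $1$, its second moment is bounded. The Cauchy–Schwarz inequality now gives $\mathbb E[nT\,\mathbf 1\{nT>\beta\}]\to0$. So $\limsup n\,\mathbb E[T]\le\beta$, and we let $\beta$ decrease to $1/\mu$. ∎

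## VII. Conclusion and Open Problems

No-cloning forces a quantum $(n,k,z)$ system to be private against $n-k$ workers. We have shown that, for large qudits and shares of minimum size, it costs no further latency. A sliding window of data and key symbols meets the classical bound on every profile. The same construction realizes every symmetric family of majority profiles that privacy and pairwise no-cloning allow.

Several questions remain. The sub-shares in Theorem 1 consist of $O(n\log(2nL))$ qubits each, and we do not know whether a field of polynomial size suffices. Proposition 3 shows that general symmetric families obey constraints beyond (2) and (3), and we have not characterized them. Finally, Theorem 5 is asymptotic. For finite $n$, Theorem 4 determines the minimum mean waiting time over all codes only to within a factor smaller than two.

## Appendix: Proof of Proposition 3

Two profiles of the first type share the six qudits of round 1. Two of the second type share at least eight qudits. Profiles of different types share five qudits in round 1 and at least one in round 2. So (3) holds, and it implies (2) for $z=0$.

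Suppose that a code authorizes all these profiles. Write $E_i=Q_{i,1}$, $F_i=Q_{i,2}$ and $E=E_1\cdots E_6$. Every set $EF_iF_j$ with $i\ne j$ is authorized. By Lemma 8(a), any four of the $F_i$ are jointly independent of $R$.

Fix $j\le4$. Apply Lemma 8(b) with $P=E_1\cdots E_5F_1\cdots F_5$ and $Z=\{F_i:i\le5,\ i\ne j\}$. Here $P\setminus Z$ has exactly six qudits, so
$$S(E_1\cdots E_5F_j\,|\,Z)=6 .$$
The five qudits $E_1,\dots,E_5$ contribute at most $5$, so $S(F_j|Z)=1$. This holds for each $j\le4$, and the chain rule with strong subadditivity gives $S(F_1F_2F_3F_4)=4$. These four qudits are therefore maximally mixed. As they are also independent of $R$,
$$I(F_3F_4:RF_1F_2)=0. \tag{12}$$

Next apply Lemma 8(b) with $P=EF_1F_2$ and $Z=F_1F_2$, and likewise with $F_3F_4$. We get
$$S(E|RF_1F_2)=S(E|RF_3F_4)=-6. \tag{13}$$
A conditional entropy of $E$ cannot be below $-6$, so $I(F_3F_4:E\,|\,RF_1F_2)=0$. Adding (12) gives $I(F_3F_4:REF_1F_2)=0$. In particular, $F_3F_4$ is independent of $RE$. Then (13) gives $S(E|R)=-6$, so $S(RE)=0$ and $RE$ is in a pure state. It follows that
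$$S(RE_6)=S(E_1\cdots E_5)\le5 .$$

On the other hand, $E_6$ is disjoint from the authorized profile $(2,2,2,2,2,0)$. By Lemma 8(a),
$$S(RE_6)=S(R)+S(E_6)\ge6,$$
a contradiction. ∎

## References

[1] R. Bitar, P. Parag and S. El Rouayheb, "Minimizing latency for secure coded computing using secret sharing via Staircase codes," arXiv:1802.02640, 2018.

[2] R. Bitar and S. El Rouayheb, "Staircase codes for secret sharing with optimal communication and read overheads," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] W. Huang, M. Langberg, J. Kliewer and J. Bruck, "Communication efficient secret sharing," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] R. Bitar, Y. Xing, Y. Keshtkarjahromi, V. Dasari, S. El Rouayheb and H. Seferoglu, "Private and rateless adaptive coded matrix-vector multiplication," arXiv:1909.12611, 2019.

[5] R. Cleve, D. Gottesman and H.-K. Lo, "How to share a quantum secret," *Phys. Rev. Lett.*, vol. 83, 1999.

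[6] K. Senthoor and P. K. Sarvepalli, "Universal communication efficient quantum threshold secret sharing schemes," arXiv:2002.09229, 2020.

[7] A. Ganesan and P. O. Vontobel, "On the existence of universally decodable matrices," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[8] T. Ogawa, A. Sasaki, M. Iwamoto and H. Yamamoto, "Quantum secret sharing schemes and reversibility of quantum operations," *Phys. Rev. A*, vol. 72, 2005.

[9] K. Senthoor and P. K. Sarvepalli, "Theory of communication efficient quantum secret sharing," arXiv:2101.12419, 2021.

[10] D. Gottesman, "Theory of quantum secret sharing," *Phys. Rev. A*, vol. 61, 2000.

[11] A. Smith, "Quantum secret sharing for general access structures," arXiv:quant-ph/0001087, 2000.

[12] H. Sun and S. A. Jafar, "On the capacity of distributed quantum storage," preprint, 2025.

[13] H. Gluesing-Luerssen, J. Rosenthal and R. Smarandache, "Strongly-MDS convolutional codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

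[14] P. Almeida, D. Napp and R. Pinto, "A new class of superregular matrices and MDP convolutional codes," *Linear Algebra Appl.*, vol. 439, 2013.

[15] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, "Holographic duality from random tensor networks," *J. High Energy Phys.*, no. 11, 2016.

[16] E. Knill and R. Laflamme, "Theory of quantum error-correcting codes," *Phys. Rev. A*, vol. 55, 1997.

[17] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

[18] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, 1953.
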